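# Speciation and Collapse in Edge-Flip Diffusion on Unlabeled Graphs: Tree Densities Govern the High-Noise Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward process of a diffusion model commits to a class at the speciation time and to a training sample at the collapse time. For discrete data, these times have been computed for variables that are independent within each class, leaving graph data open. We treat graphs on $n$ unlabeled vertices, under ideal learning and symmetric edge flips with signal $e^{-t}$. For every data distribution and every division into classes, we prove that the cloning probability equals that of a Gaussian diffusion of the tree densities of the data, up to a time shift and an additive error of order $(ne^{-2t}+1/n)^{1/3}$. Two fixed graphon classes therefore speciate at time $\frac{k+1}{2k}\log n+O(1)$, with an explicit limiting cloning curve, where $k$ is the number of edges of the smallest tree that separates them. The covariance criterion fails at leading order for every finite $k\ge2$. Distinct graphon classes that no tree separates, which are those that the Weisfeiler–Leman test cannot distinguish, speciate at $\frac12\log n+O(1)$. For $p$ training graphs from a fixed graphon with nonzero edge variance, and $n\log n\lesssim\log p\ll n^2$, we also determine the collapse time up to $o(1)$. Collapse can occur strictly earlier than the entropy criterion predicts.

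*Keywords*: Discrete diffusion models, Graph generation, Speciation, Collapse, Graphons

## 1. Introduction

A diffusion model produces samples by reversing a process that turns data into noise [2]. Its discrete version [3] is a standard tool for generating graphs [4]. Assuming ideal learning, Biroli, Bonnaire, de Bortoli and Mézard [5] identified two transitions in the backward process. Speciation was located by the top eigenvalue of the data covariance, and collapse by an entropy balance. Takahashi, Takahashi and Kabashima [1] carried both criteria over to Ising variables that are independent within each of two classes. They asked for a theory with more classes and with interacting variables, naming graph data in particular.

Several works go beyond simple mixtures. Achilli et al. [6] proposed a general free-entropy criterion for speciation and evaluated it for classes that differ in their first or second moments. Rigorous windows in terms of class separation appear in [7, 8], and an information-theoretic account of collapse in [9]. For graphs, the score has been expanded in subgraph counts [10], and memorization has been observed in trained models [11]. These works do not locate the transitions for graph data.

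There are two obstacles. First, vertex names carry no meaning, so even one training graph contributes a sum over $n!$ relabelings. Second, two classes can both be far from pure noise long before they can be told apart. This is a planted-versus-planted testing problem. The closest results concern low-degree polynomials [12, 13, 16], comparison with an Erdős–Rényi graph [14], or two-sample tests based on signed subgraph counts [15]. The cloning probability, however, involves all functions of the noisy graph and arbitrary mixtures within each class.

Our main result, Theorem 1, reduces this problem to a Gaussian one whenever $t-\frac12\log n\to\infty$. It assumes only that the data are invariant under relabeling. From it we obtain the speciation time of every pair of fixed graphon classes (Theorem 6). We then find the collapse time for large training sets sampled from a fixed graphon (Theorem 7).

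The proof uses subgraph monomials centered component by component. Carpentier et al. [16] showed that such polynomials are almost orthonormal at low degree. We prove a two-sided estimate at all degrees, using dual functions of the latent variables in the spirit of Sohn and Wein [17]. This estimate lets us transfer estimators between the discrete and Gaussian models. Our treatment of relabeling is a weak-signal graph analogue of the theorem of Han and Niles-Weed on permutation mixtures [18]. The collapse formula is related to detection thresholds for correlated graphs [19], where Ding and Du [20] found a densest-subgraph mechanism.

Sec. 2 describes the diffusion model, and Sec. 3 introduces the effective model and states the reduction. We prove the reduction in Secs. 4.1 and 4.2, and derive the speciation and collapse times in Secs. 4.3 and 4.4. Two longer calculations are in the appendices.

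## 2. Discrete diffusion models on graphs

Let $n\ge2$, and let $\mathcal E$ be the set of the $N=\binom n2$ pairs in $[n]$. A graph is a vector in $\{-1,+1\}^{\mathcal E}$, with $+1$ marking an edge. The forward process flips the entries independently:

$$P(x_t\mid x_0)=\prod_{e\in\mathcal E}\frac{1+\theta\,x_{te}x_{0e}}2,\qquad\theta=e^{-t}.\tag{1}$$

This is the process of [1], with time measured so that the cumulative signal is $e^{-t}$. Other noise schedules are time changes. We write

$$s=n\theta^2,\qquad\delta=(s+1/n)^{1/3}.$$

The letter $C$ denotes absolute constants, which may change from line to line.

Let $c$ be a class label with values in any finite set. We consider two forms of data.

* **Graph data.** The pair $(c,G)$ has an arbitrary law, where $G$ is a graph on $[n]$, and $x_0$ is a uniformly random relabeling of $G$. This covers every relabeling-invariant data distribution.
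* **Graphon data.** The pair $(c,W)$ has an arbitrary law, where $W:[0,1]^2\to[-1,1]$ is a graphon, that is, a symmetric measurable function. Draw independent uniform $u_1,\dots,u_n$ and put $W_e=W(u_i,u_j)$ for $e=\{i,j\}$. The entries $x_{0e}$ are then drawn independently with means $W_e$.

We denote the law of $x_t$ given $G$ or $W$ by $P_G$ or $P_W$.

Two exact backward trajectories that coincide at time $t$ end in independent samples of the posterior. The cloning probability, that they end in the same class, is therefore

$$\phi(t)=E\sum_a P(c=a\mid x_t)^2 .$$

It detects speciation when $c$ is a class, and collapse when $c$ is the index of a training graph. Completing the square gives

$$\phi(t)=\max_g\mathcal S(g),\qquad\mathcal S(g)=E\big[2g_c(x_t)-|g(x_t)|^2\big]=1-E|\mathbf e_c-g(x_t)|^2 .\tag{2}$$

Here $g$ is vector valued, $\mathbf e_c$ is the unit vector of the label, and the posterior attains the maximum. The same formula holds for any observation in place of $x_t$. For probability vectors $g$, the integrand lies in $[-1,1]$. Hence changing the joint law of label and observation by $\varepsilon$ in total variation changes $\phi$ by at most $2\varepsilon$.

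For an edge set $H$, let $|H|$ be its size and $V(H)$ its set of endpoints, so that $v(H):=|V(H)|\le2|H|$. We abbreviate $y_H=\prod_{e\in H}y_e$, and likewise for other edge variables. The signed density of $H$ is

$$\tau_H(W)=E\,W_H .$$

It depends only on the isomorphism type of $H$ and is multiplicative over connected components. For a graph $G$, let $W^G$ be the step graphon of its $\pm1$ matrix, with zero diagonal, and put $\tau_H(G)=\tau_H(W^G)$.

## 3. Effective model of graph diffusion

Let $\mathcal K$ be the set of isomorphism types of connected graphs with between $2$ and $n$ vertices. For $K\in\mathcal K$ and real $t$, define

$$z_{tK}=m_K(t)\,\tau_K+\xi_K,\qquad m_K(t)=e^{-|K|t}\sqrt{\frac{n^{v(K)}}{\operatorname{aut}(K)}} .\tag{3}$$

Here $\tau_K$ is $\tau_K(G)$ or $\tau_K(W)$, $\operatorname{aut}$ counts automorphisms, and the $\xi_K$ are independent standard Gaussians. These are the marginals of an Ornstein–Uhlenbeck forward process in which coordinate $K$ relaxes at rate $|K|$. The normalization is that of the central limit theorem for signed subgraph counts [21].

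Let $\phi_{\rm conn}(t)$ be the cloning probability for the observation $z_t$. Let $\phi_{\rm tree}(t)$ be the cloning probability when only the coordinates indexed by trees are observed. Both are nonincreasing in $t$. Trees are special because $m_K^2$ is of order $ns^{|K|}$ for a fixed tree, whereas $m_K^2\le s^{|K|}$ if $K$ has a cycle.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge2$, all $t\ge0$, and all graph or graphon data with any finite number of classes,*

$$\phi_{\rm tree}(t+C\delta)-C\delta\;\le\;\phi(t)\;\le\;\phi_{\rm tree}(t-C\delta)+C\delta .\tag{4}$$

Both errors vanish when $n\to\infty$ and $t-\frac12\log n\to\infty$, however slowly. We show in Sec. 4.2 that this range cannot be enlarged.

## 4. Theoretical analysis

### 4.1 High-temperature expansion around a graphon

Throughout, $\gamma$ denotes a nonempty connected subset of $\mathcal E$.

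**Lemma 2.** *(a) If $0<n\lambda\le1/8$, then $\sum_{\gamma:\,i\in V(\gamma)}\lambda^{|\gamma|}\le8n\lambda$ for each vertex $i$. Moreover, for $S\subset[n]$, the sum of $\lambda^{|H|}$ over edge sets $H$ all of whose components meet $S$ is at most $e^{8n\lambda|S|}$.*

*(b) If $s\le1/8$, then the sum of $m_K(t)^2$ over trees with $k$ edges is at most $n(4s)^k$. The sum over all $K\in\mathcal K$ that contain a cycle is at most $Cs^3$.*

*Proof.* (a) Choose a spanning tree of $\gamma$, and attach each remaining edge to one of its endpoints as a new leaf. This exhibits $\gamma$ as the image of a rooted plane tree with $k=|\gamma|$ edges, whose root is sent to $i$. There are at most $4^k$ such trees and $n^k$ maps, and we sum $(4n\lambda)^k$ over $k\ge1$. For the second claim, assign each component to its first vertex in $S$. This gives the bound $(1+8n\lambda)^{|S|}$.

(b) The first claim follows from the same count of trees. A connected graph on $v\le n$ vertices with a cycle is a tree together with a nonempty set of further edges. The second sum is thus at most

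$$\sum_{v=3}^n n^v(4\theta^2)^{v-1}\big((1+\theta^2)^{v^2}-1\big)\le\sum_{v\ge3}v^2(4se^{s})^v\le Cs^3.\qquad\square$$

Fix a graphon $W$ and let $y\sim P_W$. For each $\Gamma\subset\mathcal E$, define

$$\Phi_\Gamma(y)=\prod_{\gamma\text{ component of }\Gamma}\big(y_\gamma-\theta^{|\gamma|}\tau_\gamma(W)\big),\qquad\Phi_\emptyset=1 .$$

Since $\Phi_\Gamma$ equals $y_\Gamma$ plus terms of lower degree, these functions form a basis of all functions on graphs. Also $E_W\Phi_\Gamma=0$ for $\Gamma\ne\emptyset$, because vertex-disjoint parts of $y$ are independent.

**Proposition 3.** *Let $s\le1/4$ and $\kappa=8\sqrt s$. For every graphon $W$ and every function $g=\sum_\Gamma a_\Gamma\Phi_\Gamma$,*

$$\sum_\Gamma e^{-\kappa|\Gamma|}a_\Gamma^2\;\le\;E_W\,g^2\;\le\;\sum_\Gamma e^{\kappa|\Gamma|}a_\Gamma^2 .\tag{5}$$

*Proof of the upper bound.* Given $u$, the variables $\zeta_e=y_e-\theta W_e$ are independent and centered, with variance at most one. Expanding in them gives

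$$\Phi_\Gamma=\sum_{F\subset\Gamma}\zeta_F\,\theta^{|\Gamma\setminus F|}\,w_{\Gamma,F}(u),\qquad w_{\Gamma,F}=\prod_{\gamma\cap F\ne\emptyset}W_{\gamma\setminus F}\prod_{\gamma\cap F=\emptyset}(W_\gamma-\tau_\gamma),$$

where $\gamma$ runs over the components of $\Gamma$. The factors are independent, so $\|w_{\Gamma,F}\|_2\le1$.

Write $w=\sum_{R\subset[n]}w^R$ for the Hoeffding decomposition [25], with $w^R=\sum_{R'\subset R}(-1)^{|R\setminus R'|}E[w\mid u_{R'}]$. Parts with different $R$ are orthogonal. Therefore

$$E_Wg^2\le\sum_{F,R}\Big\|\sum_{\Gamma\supset F}a_\Gamma\,\theta^{|\Gamma\setminus F|}\,w_{\Gamma,F}^R\Big\|_2^2 .\tag{6}$$

The part $w^R_{\Gamma,F}$ vanishes unless $R\subset V(\Gamma)$ and $R$ meets every component of $\Gamma$ that contains no edge of $F$. Put $S=R\cup V(F)$. For each contributing $\Gamma$, every component of $\Gamma\setminus F$ then meets $S$, and $|S|\le2|\Gamma|$.

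Let $\varepsilon=4\sqrt s$. By Lemma 2(a), the sum of $(\theta^2/\varepsilon)^{|\Gamma\setminus F|}$ over the contributing $\Gamma$ is at most $e^{2\sqrt s|S|}$. By Cauchy–Schwarz, the $(F,R)$ term of (6) is at most

$$\sum_{\Gamma\supset F}e^{4\sqrt s|\Gamma|}\,a_\Gamma^2\,\varepsilon^{|\Gamma\setminus F|}\,\|w^R_{\Gamma,F}\|_2^2 .$$

Summing over $R$ and then over $F$ gives at most $\sum_\Gamma a_\Gamma^2e^{4\sqrt s|\Gamma|}(1+\varepsilon)^{|\Gamma|}$, which proves the upper bound.

*Proof of the lower bound.* Let $\partial\Gamma\supset\Gamma$ be the set of all pairs that meet $V(\Gamma)$, so that $|\partial\Gamma|\le2n|\Gamma|$. Define

$$\Psi_\Gamma(u,y)=y_\Gamma\prod_{e\in\partial\Gamma}(1+\theta W_ey_e)^{-1}.$$

The product reweights the law of $(u,y)$ so that the entries in $\partial\Gamma$ become independent uniform signs. The law of the other entries is unchanged. Hence $E[\Psi_\Gamma\,y_H]=0$ unless $H\cap\partial\Gamma=\Gamma$, that is, unless $\Gamma$ is a union of components of $H$. In that case it equals $\theta^{|H\setminus\Gamma|}\tau_{H\setminus\Gamma}$.

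It follows that $E[\Psi_\Gamma\Phi_{\Gamma'}]=0$ unless $\Gamma$ is a union of components of $\Gamma'$. If it is, each remaining component $\gamma$ of $\Gamma'$ contributes the factor $\theta^{|\gamma|}\tau_\gamma-\theta^{|\gamma|}\tau_\gamma=0$. Thus

$$E[\Psi_\Gamma\Phi_{\Gamma'}]=\mathbf 1\{\Gamma=\Gamma'\}.\tag{7}$$

Next we bound the norm of $\Psi=\sum_\Gamma b_\Gamma\Psi_\Gamma$. Given $u$, the variables $\chi_e=y_e/(1+\theta W_ey_e)$ are independent and centered, with variance at most $(1-\theta^2)^{-1}$. Since $(1+\theta W_ey_e)^{-1}=1-\theta W_e\chi_e$,

$$\Psi=\sum_H\chi_H\sum_{\Gamma:\ \Gamma\subset H\subset\partial\Gamma}b_\Gamma\,(-\theta)^{|H\setminus\Gamma|}\,W_{H\setminus\Gamma}.$$

Now let $\varepsilon=\sqrt s$ and $\rho=(1+\varepsilon)/(1-\theta^2)$. As $\theta^2\le s/2\le1/8$, we have $\rho\le2$ and $\rho\le e^{2\sqrt s}$. Apply Cauchy–Schwarz to the inner sum, using $\sum_{\Gamma\subset H}\varepsilon^{|H\setminus\Gamma|}=(1+\varepsilon)^{|H|}$. This gives

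$$E\Psi^2\le\sum_H\rho^{|H|}\sum_{\Gamma:\ \Gamma\subset H\subset\partial\Gamma}b_\Gamma^2\Big(\frac{\theta^2}\varepsilon\Big)^{|H\setminus\Gamma|}\le\sum_\Gamma b_\Gamma^2\,\rho^{|\Gamma|}\Big(1+\frac{2\theta^2}\varepsilon\Big)^{2n|\Gamma|}\le\sum_\Gamma e^{\kappa|\Gamma|}b_\Gamma^2 .$$

Take $b_\Gamma=e^{-\kappa|\Gamma|}a_\Gamma$, and let $A$ be the left side of (5). Then $E\Psi^2\le A$, and $E[\Psi g]=A$ by (7). Hence $A^2\le A\,E_Wg^2$. $\square$

### 4.2 Reduction to the effective model

The weights $e^{\pm\kappa|\Gamma|}$ in (5) are large at high degree, but they have exactly the form of a time shift. We use this to transfer estimators between the two models, preserving the mean and not increasing the second moment, for all graphons at once.

**Proposition 4.** *There is an absolute $\delta_0>0$ such that, for all graphon data and $\delta\le\delta_0$,*

$$\phi_{\rm conn}(t+18\delta)-4e^{-n\delta^2/2}\;\le\;\phi(t)\;\le\;\phi_{\rm conn}(t-4\sqrt s).$$

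*Proof.* **Step 1: matching estimators.** Regard a multi-index $\alpha\in\mathbb N^{\mathcal K}$ as the graph with $\alpha_K$ components of type $K$, and let $|\alpha|$ be its number of *edges*. Then $\operatorname{aut}(\alpha)=\alpha!\prod_K\operatorname{aut}(K)^{\alpha_K}$. The number of edge sets of type $\alpha$ is $N_\alpha=(n)_{v(\alpha)}/\operatorname{aut}(\alpha)$, where $(n)_v$ is the falling factorial.

Let $g\mapsto f_g$ be the linear map that sends $y_H$, for $H$ of type $\alpha$, to the monomial $\theta^{|\alpha|}\tau^\alpha$ in free variables $\tau\in\mathbb R^{\mathcal K}$. Then $E_Wg=f_g(\tau(W))$. This map is a bijection from relabeling-invariant functions onto the span of the monomials with $v(\alpha)\le n$.

Fix a time $t'$ and write $m=m(t')$. Gaussian convolution is a bijection on polynomials. So there is a unique polynomial $\tilde g$ with

$$E\,\tilde g(m\tau+\xi)=f_g(\tau)\quad\text{for all }\tau,$$

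where $m\tau$ is the coordinatewise product. In particular, $\tilde g$ does not depend on $W$.

Let $g$ be invariant. Fix $W$ and expand $g=\sum a_\Gamma\Phi_\Gamma$. By uniqueness of the expansion, $a_\Gamma=a_\alpha$ depends only on the type of $\Gamma$. The map $g\mapsto f_g$ is multiplicative over vertex-disjoint factors, so

$$f_g(\tau)=\sum_\alpha a_\alpha N_\alpha\theta^{|\alpha|}\,(\tau-\tau(W))^\alpha .$$

The Hermite polynomials satisfy $E\,\mathrm{He}_\alpha(b+\xi)=b^\alpha$ and are orthogonal with squared norms $\alpha!$. Hence

$$\tilde g(z)=\sum_\alpha a_\alpha N_\alpha\theta^{|\alpha|}m^{-\alpha}\,\mathrm{He}_\alpha\big(z-m\tau(W)\big).$$

Since $m^{2\alpha}/\alpha!=n^{v(\alpha)}e^{-2t'|\alpha|}/\operatorname{aut}(\alpha)$, we obtain

$$E_W\,\tilde g(z_{t'})=E_W\,g(x_t),\qquad E_W\,\tilde g(z_{t'})^2=\sum_\Gamma a_\Gamma^2\,\frac{(n)_{v(\Gamma)}}{n^{v(\Gamma)}}\,e^{2(t'-t)|\Gamma|}.\tag{8}$$

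We apply this construction to vector-valued functions coordinate by coordinate.

**Step 2: the upper bound.** Let $g$ be the posterior of $c$ given $x_t$, which is invariant, and take $t'=t-\kappa/2$. By (8) and the lower bound in (5), $E_W|\tilde g|^2\le E_W|g|^2$ for every $W$, and the means agree. Both observations are independent of $c$ given $W$. Averaging over $(c,W)$ in (2) gives

$$\phi_{\rm conn}(t')\ge\mathcal S(\tilde g)\ge\mathcal S(g)=\phi(t).$$

**Step 3: the lower bound for polynomials.** Put $D=3n\delta$ and $t'=t+16\delta$, and assume $\delta\le1/12$. Let $\tilde g$ be any combination of the $\mathrm{He}_\alpha(z)$ with $|\alpha|\le D$. These indices have $v(\alpha)\le2D\le n/2$. So $\tilde g$ corresponds to an invariant $g$, and for every $W$ the coefficients $a_\Gamma$ vanish unless $|\Gamma|\le D$. For such $\Gamma$, with $v=v(\Gamma)$,

$$n^v/(n)_v\le e^{2v^2/n}\le e^{24\delta|\Gamma|}.$$

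Since $\kappa\le8\delta$, Eq. (8) and the upper bound in (5) give $E_W|g|^2\le E_W|\tilde g|^2$. Consequently

$$\phi(t)\ge\mathcal S(\tilde g).\tag{9}$$

**Step 4: truncation.** Let $U_r$ be the Ornstein–Uhlenbeck semigroup of (3), so that $U_r\mathrm{He}_\alpha=e^{-r|\alpha|}\mathrm{He}_\alpha$. Let $h$ be the posterior of $c$ given $z_{t'+2\delta}$. Then $U_{2\delta}h(z_{t'})=E[h(z_{t'+2\delta})\mid z_{t'},c]$ is a probability vector, and Jensen's inequality gives

$$\mathcal S(U_{2\delta}h)\ge\phi_{\rm conn}(t+18\delta).$$

Split $U_{2\delta}h=\tilde g+R$, where $\tilde g$ consists of the Hermite terms with $|\alpha|\le D$. In this step, norms refer to the standard Gaussian measure. For each label $a$, we have $R_a=U_\delta R_a'$ with $\|R'_a\|_2\le e^{-\delta D}\|h_a\|_2$.

Nelson's inequality [26] states that $\|U_\delta f\|_q\le\|f\|_2$ for $2\le q\le1+e^{2\delta}$. It applies because all rates are at least one. We take $q=2+2\delta$. The density of $\mathcal N(b,I)$ relative to $\mathcal N(0,I)$ has $L^{1+1/\delta}$ norm $e^{|b|^2/(2\delta)}$. For $b=m\tau(W)$, Lemma 2(b) gives $|b|^2\le8ns+Cs^3\le10n\delta^3$ when $\delta$ is small. Hölder's inequality now yields

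$$E_W|R(z_{t'})|^2\le e^{5n\delta^2}e^{-2\delta D}\sum_a\|h_a\|_2^2\le e^{-n\delta^2}.$$

Since $|\mathbf e_c-U_{2\delta}h|\le\sqrt2$, the last expression in (2) gives $\mathcal S(\tilde g)\ge\mathcal S(U_{2\delta}h)-4e^{-n\delta^2/2}$. Together with (9), this completes the proof. $\square$

Relabeling a graph samples its vertices without replacement, while its graphon samples them with replacement. The noise hides this difference, as we prove in Appendix A.

**Lemma 5.** *For every graph $G$ on $[n]$, the total variation distance between $P_G$ and $P_{W^G}$ is at most $C\sqrt s$.*

*Proof of Theorem 1.* We may assume that $\delta$ is below a small absolute constant, since otherwise (4) is trivial for large $C$. By Lemma 5, replacing graph data $(c,G)$ by graphon data $(c,W^G)$ changes $\phi$ by at most $C\sqrt s$. It does not change the effective model.

Now apply Proposition 4. Its additive error is at most $C\delta$, because $n\delta^2\ge1/\delta$. At the two shifted times, Lemma 2(b) shows that the means of the coordinates with cycles have total length at most $Cs^{3/2}$. Setting them to zero changes the law by at most this amount in total variation, and turns $\phi_{\rm conn}$ into $\phi_{\rm tree}$. $\square$

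To see that the range is optimal, take two equally likely graphons $W^+=0$ and $W^-(u,u')=f(u)f(u')$, where $f=\pm1$ has mean zero. All tree densities vanish for both, so $\phi_{\rm tree}\equiv\frac12$. The triangle densities are $0$ and $1$. Proposition 4 therefore gives $\liminf_n\phi(t)>\frac12$ for every small fixed $s>0$, and by monotonicity for every fixed $s>0$.

### 4.3 The speciation time

Consider two classes given by fixed graphons $W^+$ and $W^-$, with weights $\eta\in(0,1)$ and $1-\eta$. Assume that they are distinct, meaning that some density differs. Let $k$ be the least number of edges of a tree $T$ with $\tau_T(W^+)\ne\tau_T(W^-)$, and put $k=\infty$ if there is none.

Expanding the products shows that $k$ is the same for the edge probabilities $(1+W^\pm)/2$. Thus $k=\infty$ exactly when the graphons are indistinguishable by the one-dimensional Weisfeiler–Leman test [23], or equivalently by message-passing networks [24].

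With $\varrho$ the standard normal density, the cloning probability of two unit Gaussians at distance $d$ is

$$\varphi_\eta(d)=\int\frac{\eta^2\varrho(z-d)^2+(1-\eta)^2\varrho(z)^2}{\eta\,\varrho(z-d)+(1-\eta)\,\varrho(z)}\,dz .$$

It increases continuously from $\varphi_\eta(0)=\eta^2+(1-\eta)^2$ to $1$.

**Theorem 6.** *Let $W^\pm$ be fixed distinct graphons, and let $n\to\infty$.*

*(i) If $k<\infty$, put*

$$t_S=\frac1{2k}\log\Lambda_k,\qquad\Lambda_k=\eta(1-\eta)\,n^{k+1}\sum_{T\text{ tree},\ |T|=k}\frac{\big(\tau_T(W^+)-\tau_T(W^-)\big)^2}{\operatorname{aut}(T)}.\tag{10}$$

*Then, for every real $r$,*

$$\phi(t_S+r)\to\varphi_\eta\Big(e^{-kr}\big/\sqrt{\eta(1-\eta)}\Big).$$

*(ii) If $k=\infty$, then $\limsup_n\phi(\frac12\log n+r)\le\varphi_\eta(0)+Ce^{-2r/3}$ for every real $r$. There is also a finite $r_0$, depending on $W^\pm$, such that $\phi(\frac12\log n-r_0)\to1$.*

*Proof.* (i) At time $t_S+r$, the quantity $s$ is of order $n^{-1/k}$, so $\delta\to0$. By Lemma 2(b), the squared distance between the two means in the tree model is

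$$\frac{\Lambda_ke^{-2kt}}{\eta(1-\eta)}+O(ns^{k+1})\;\longrightarrow\;\frac{e^{-2kr}}{\eta(1-\eta)}.$$

A time shift of size $C\delta$ does not affect this limit, so Theorem 1 gives the claim.

(ii) Here $\phi_{\rm tree}\equiv\varphi_\eta(0)$, and the first claim follows from Theorem 1.

For the second claim, we use the cut norm $\|W\|_\square=\sup_{A,B}|\int_{A\times B}W|$ and the cut distance, which minimizes the cut norm of a difference over rearrangements. Graphons with different densities have positive cut distance. Also, the step function of the matrix $(W_e)$ converges to $W$ in cut distance, in probability. These are the counting and sampling lemmas [22, Ch. 10].

Hoeffding's inequality and a union bound over the $4^n$ pairs of vertex sets show that, with probability tending to one, the step function of $(x_{te}/\theta-W_e)$ has cut norm at most $Cn^{3/2}/(\theta n^2)=C/\sqrt s$. For a sufficiently large constant $s$, the graphon nearer to $x_t/\theta$ is therefore the correct one with probability tending to one. Using this classifier in (2) gives $\phi\to1$. $\square$

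Every value of $k$ occurs. Let $f^+$ take the value $j/k$ on a set of measure $2^{1-k}\binom kj$ for each even $j\in[0,k]$, and let $f^-$ do the same for odd $j$. Their moments agree below order $k$ and differ at order $k$. For $W^\pm(u,u')=f^\pm(u)f^\pm(u')$, we have $\tau_T=\prod_{i\in V(T)}\int(f^\pm)^{\deg i}$, so the smallest separating tree is the star with $k$ edges. The possible limits of $t_S/\log n$ for two fixed graphons are thus exactly

$$1,\ \tfrac34,\ \tfrac23,\ \tfrac58,\ \dots\quad\text{and}\quad\tfrac12 .$$

The model of [1] corresponds to two opposite constant graphons. There $k=1$, and (10) recovers the covariance criterion $t_S=\frac12\log\Lambda+o(1)$, where $\Lambda$ is the top eigenvalue of the covariance of $x_0$.

For $k\ge2$, the classes have equal edge density, so disjoint edges are uncorrelated and $\Lambda\le2n$. The covariance criterion then predicts at most $\frac12\log n+O(1)$, which is wrong at leading order for every finite $k\ge2$. For $k\ge3$, the classes also share all second moments, so the second-order formulas of [6] do not separate them either.

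### 4.4 The collapse time

Fix a graphon $W$. For measurable $A\subset[0,1]$ of measure $|A|$, define the edge variance

$$\nu(A)=\int_{A\times A}(1-W^2),$$

and assume $\nu([0,1])>0$. Draw $p$ independent training graphs $G^1,\dots,G^p$ from $W$. Let $c$ be uniform on $[p]$, and let $x_0$ be a random relabeling of $G^c$. Write $\phi_C$ for the cloning probability, averaged over the training set. Define $t_C$ by

$$\frac{n^2e^{-2t_C}}4=M_C:=\inf_{A:\ \nu(A)>0}\frac{\log p+|A|\,n\log n}{\nu(A)}.\tag{11}$$

**Theorem 7.** *(i) For all $n$, $p$ and $t$, we have $\phi_C(t)\le1/p+C\delta$.*

*(ii) If $n\to\infty$ and $\log p=o(n^2)$, then $\phi_C(t_C-r)\to1$ for every fixed $r>0$.*

*(iii) If in addition $\liminf\log p/(n\log n)>0$, then $\phi_C(t_C+r)\to0$ for every fixed $r>0$.*

Parts (ii) and (iii) rest on the following lemma, proved in Appendix B.

**Lemma 8.** *Suppose that $\theta\to0$ and that $M=n^2\theta^2/4$ satisfies $n\log n=O(M)$. If $G$ is drawn from $W$ and $y\sim P_G$, then*

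$$\iota:=\log\frac{P_G(y)}{P_W(y)}=J+o_P(M),\qquad J=\sup_A\big[M\nu(A)-|A|\,n\log n\big].$$

*Proof of Theorem 7.* (i) Only noninjective vertex maps contribute to $E\tau_H(G^1)-\tau_H(W)$, so its absolute value is at most $v(H)^2/n$. Applying this to $T$ and to two disjoint copies of $T$ gives

$$E\big(\tau_T(G^1)-\tau_T(W)\big)^2\le6v(T)^2/n .$$

We may assume that $\delta$ is small. By Lemma 2(b), the mean vectors of $G^1$ and $W$ in the tree model at time $t-C\delta$ are then at mean squared distance at most $Cs$. Moving every mean to that of $W$ makes the observation independent of $c$, at an expected cost of $C\sqrt s$ in total variation. Now apply Theorem 1.

For the other parts, note that $\nu(A)\le|A|^2\le1$ implies

$$\log p+n\log n\le M_C\le\frac{\log p+n\log n}{\nu([0,1])}.\tag{12}$$

Hence Lemma 8 applies at both times $t_C\pm r$. Also, $\phi_C$ is the mean posterior weight of the true index:

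$$\phi_C=E\,\frac{e^\iota}{Z},\qquad Z=\sum_{\mu=1}^p\frac{P_{G^\mu}(x_t)}{P_W(x_t)},$$

where $e^\iota$ is the term with $\mu=c$.

(ii) Here $M=e^{2r}M_C$. Choose $A$ with $\nu(A)>0$ and $\log p+|A|n\log n\le e^rM_C\,\nu(A)$. Since $|A|\ge\sqrt{\nu(A)}$, we get $\log p+n\log n\le e^rM_C\sqrt{\nu(A)}$. By (12), $\nu(A)$ is bounded away from zero. Therefore

$$J-\log p\ge(e^{2r}-e^r)M_C\,\nu(A)$$

is at least a constant multiple of $M$, and $e^\iota/p\to\infty$ in probability. Each term of $Z$ with $\mu\ne c$ has mean one, so these terms sum to $O_P(p)$. Thus $\phi_C\to1$.

(iii) Here $M=e^{-2r}M_C$, and (11) gives $J\le e^{-2r}\log p$. Since $M=O(\log p)$, we have $e^\iota/p\to0$ in probability. Given the training set, $x_t$ has density $Z/p$ with respect to $P_W$, so $P(Z/p\le\varepsilon)\le\varepsilon$ for every $\varepsilon>0$. Thus $\phi_C\to0$. $\square$

The choice $A=[0,1]$ in (11) is the entropy criterion of [1, 5], with all $p\,n!$ relabeled graphs counted as separate data points. A smaller $A$ describes recognition of a training graph from part of its vertices, which requires aligning only that part.

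For example, let $W=0$ on $[0,\frac12]^2$ and $W=-1$ elsewhere. The set $A=[0,\frac12]$ keeps all the edge variance and halves the alignment cost. When $\log p\asymp n\log n$, the backward process therefore collapses earlier than the entropy criterion predicts, by a time bounded away from zero.

Parts (i) and (ii) also cover small training sets. For $2\le p\le e^{O(n\log n)}$, they confine collapse to the interval between $\frac12\log n-\frac12\log\log n-O(1)$ and $\frac12\log n+O(1)$.

## 5. Summary

For edge-flip diffusion on unlabeled graphs, class commitment in the range $t-\frac12\log n\to\infty$ is described by a Gaussian diffusion of tree densities. This holds for every data distribution and any number of classes. For fixed graphon classes, it produces a cascade of speciation times $\frac{k+1}{2k}\log n$. The cascade accumulates at $\frac12\log n$, where the classes invisible to message passing separate. For large training sets from a graphon, collapse is determined by the variational formula (11).

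We have assumed ideal learning and binary edges with symmetric flips. We have not determined the $O(1)$ term of the speciation time when $k=\infty$, or the sharp collapse time when $\log p=o(n\log n)$. For data that speciate only at $t<\frac12\log n$, as sparse graphs can, Theorem 1 does not locate the transition.

## Appendix A. The comparison of a relabeled graph with its graphon

We prove Lemma 5. We may assume that $s$ is small. Take the basis $\Phi_\Gamma$ of $W=W^G$. Let $\Gamma\ne\emptyset$ have $v$ vertices and components $\gamma_1,\dots,\gamma_\ell$. For a uniform permutation $\sigma$,

$$E_G\Phi_\Gamma=\theta^{|\Gamma|}\beta_\Gamma,\qquad\beta_\Gamma=E\prod_{j=1}^\ell\big(G_{\sigma\gamma_j}-\tau_{\gamma_j}(G)\big).$$

Place $q=\lfloor n/v\rfloor\ge n/(2v)$ vertex-disjoint copies of $\Gamma$ in $[n]$. Let $X_j$ be the average of $G_{\sigma\gamma}-\tau_\gamma(G)$ over the $q$ copies $\gamma$ of $\gamma_j$. By symmetry, $\beta_\Gamma=E\prod_jX_j$. With $X=\sum_j|X_j|$, the arithmetic–geometric mean inequality gives

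$$|\beta_\Gamma|\le E(X/\ell)^\ell .$$

If vertices were sampled with replacement, two different terms of $X_j$ would be independent and centered. On their $2v(\gamma_j)$ vertices, the two sampling schemes differ by at most $2v(\gamma_j)^2/n$ in total variation. Each term is bounded by $2$, so

$$EX_j^2\le\frac4q+\frac{16\,v(\gamma_j)^2}n .$$

Since $\ell\le v$, it follows that $EX\le2\ell/\sqrt q+4v/\sqrt n\le Cv\sqrt{\ell/n}$.

A transposition changes $X$ by at most $4/q$. By Maurey's concentration inequality [27], a function of a uniform permutation that changes by at most $b$ under transpositions deviates from its mean by at most $Cb\sqrt{\ell n}$ in $L^\ell$. Hence $\|X\|_\ell\le Cv\sqrt{\ell/n}$. Using $(v/\ell)^\ell\le e^v\le e^{2|\Gamma|}$, we obtain

$$\beta_\Gamma^2\le\Big(\frac{Cv^2}{\ell n}\Big)^\ell\le\Big(\frac{C\ell}n\Big)^\ell e^{4|\Gamma|}.$$

Put $\lambda=e^{4+\kappa}\theta^2$. Lemma 2(a) gives $\sum_\gamma\lambda^{|\gamma|}\le Cns$, and therefore

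$$\sum_{\Gamma\ne\emptyset}e^{\kappa|\Gamma|}(E_G\Phi_\Gamma)^2\le\sum_{\ell\ge1}\Big(\frac{C\ell}n\Big)^\ell\frac{(Cns)^\ell}{\ell!}\le Cs .$$

Finally, let $g=\sum a_\Gamma\Phi_\Gamma$ be the indicator of any event. Cauchy–Schwarz and the lower bound in (5) give

$$|E_Gg-E_Wg|=\Big|\sum_{\Gamma\ne\emptyset}a_\Gamma\,E_G\Phi_\Gamma\Big|\le\sqrt{Cs\,E_Wg^2}\le C\sqrt s.\qquad\square$$

## Appendix B. The derivation of the likelihood ratio for the collapse time

We prove Lemma 8. Let $u$ be the latent variables of $G$, and put

$$d_e=G_e-W_e,\qquad\nu_e=1-W_e^2,\qquad\nu_B=\sum_{e\subset B}\nu_e\quad(B\subset[n]),\qquad w=\int W^2 .$$

The assumptions give $\theta^2N=(2+o(1))M$, $\theta^3N=o(M)$ and $\sqrt{Nn\log n}=O(\theta N)$.

An overline denotes averaging a kernel over the cells of a $q\times q$ grid of equal intervals. These averages converge in $L^2$ as $q\to\infty$ along powers of two. We always let $n\to\infty$ first. We use the law of large numbers $N^{-1}\sum_ef_e\to\int f$ for bounded symmetric kernels $f$.

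**B.1 The finite variational problem.** Define

$$J_n=\max_{B\subset[n]}\Big[\tfrac12\theta^2\nu_B-|B|\log n\Big].$$

Replacing $1-W^2$ by its grid average changes $J$ and $J_n$ by at most $M(\|W^2-\overline{W^2}\|_1+o_P(1))$. After this replacement, both objectives are, up to $o(M)$, the same quadratic function of the $q$ masses that $A$ or $B$ places in the intervals. The coefficients are $O(M)$, and each interval contains $n/q+o_P(n)$ of the $u_i$. Letting $q\to\infty$ gives $J_n=J+o_P(M)$. It remains to compare $\iota$ with $J_n$.

**B.2 The lower bound.** Condition on $u$, and let $B$ attain $J_n$. Let $P$ be the law of $(G,y)$. Let $Q$ be the law in which $y\sim P_W$ is drawn independently of $(u,G)$, so that $dP/dQ=e^\iota$. Fix $\varepsilon>0$, and let $\mathcal A$ be the event that some injection $\sigma:B\to[n]$ satisfies

$$\sum_{e\subset B}d_e\,y_{\sigma e}\ge\theta\nu_B-\varepsilon\theta N .$$

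Under $P$, the true relabeling gives a sum with mean $\theta\nu_B$ and variance at most $N$. So $P(\mathcal A)\to1$, uniformly in $u$.

Under $Q$, the $d_e$ are independent and centered given $y$, and $E[e^{\theta d_ey_{\sigma e}}\mid y]\le e^{\theta^2\nu_e/2+C\theta^3}$. A Chernoff bound and a union bound over at most $n^{|B|}$ injections give

$$Q(\mathcal A)\le\exp\big(-J_n+\varepsilon\theta^2N+C\theta^3N\big).$$

For any $b$, we have $P(\mathcal A,\ \iota\le b)\le e^bQ(\mathcal A)$. Taking $b=J_n-2\varepsilon\theta^2N$ and then $\varepsilon\to0$ proves $\iota\ge J_n-o_P(M)$.

**B.3 The denominator.** Since $\iota$ is invariant under relabeling of $y$, we may now take $y$ to be the noisy copy of $G$ with its original labels.

We have $2^NP_W(y)=E_{u'}\prod_e(1+\theta W_e(u')y_e)$. Restrict each $u'_i$ to the grid interval containing $u_i$, and apply Jensen's inequality:

$$\log\big(2^NP_W(y)\big)\ge-n\log q+\theta\sum_e\overline W_e\,y_e-\frac{\theta^2}2\sum_e\big(\overline{W^2}\big)_e-C\theta^3N .$$

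The right side equals $2M\|\overline W\|_2^2-Mw+o_P(M)$. Letting $q\to\infty$ gives

$$\log\big(2^NP_W(y)\big)\ge Mw-o_P(M).\tag{B.1}$$

**B.4 The numerator.** Expanding the logarithm of each factor in (1) gives

$$2^NP_G(y)=e^{-M+o(M)}\,\frac1{n!}\sum_\sigma\exp\Big(\theta\sum_e(W_e+d_e)\,y_{\sigma e}\Big).\tag{B.2}$$

Let $B(\sigma)$ be the set of fixed points of $\sigma$. We need three uniform estimates:

$$\max_\sigma\sum_eW_e\,y_{\sigma e}\le\theta N\,(w+o_P(1)),\tag{B.3}$$

$$\max_B\Big|\sum_{e\subset B}d_e\,y_e-\theta\nu_B\Big|=o_P(\theta N),\tag{B.4}$$

$$\max_\sigma\Big|\sum_{e\not\subset B(\sigma)}\nu_e\,y_e\,y_{\sigma e}\Big|=o_P(N).\tag{B.5}$$

The concentration inequalities below are applied conditionally on $u$.

For (B.3), write $y_e=\theta W_e+\zeta_e$. By Cauchy–Schwarz, the first part contributes at most $\theta\sum_eW_e^2$. As $\sigma$ varies, there are at most $q^n$ different linear forms $\sum_e\overline W_e\zeta_{\sigma e}$. Hoeffding's inequality bounds their maximum by $O_P(\sqrt{Nn\log q})=o_P(\theta N)$. A union bound over all $n!$ permutations bounds the remaining sum $\sum_e(W-\overline W)_e\zeta_{\sigma e}$ by

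$$C\big(\|W-\overline W\|_2+o_P(1)\big)\sqrt{Nn\log n}.$$

This is an arbitrarily small multiple of $\theta N$ for large $q$.

For (B.4), the terms $d_ey_e$ are independent and bounded, with means $\theta\nu_e$. Hoeffding's inequality over the $2^n$ sets gives $O_P(\sqrt{Nn})$.

For (B.5), at most $n/2$ pairs $e\not\subset B(\sigma)$ satisfy $\sigma e=e$. The sum therefore has mean $O(\theta^2N+n)$. Changing one entry of $y$ changes it by at most $4$. The bounded differences inequality bounds the deviations, over all $n!$ permutations, by $O_P(\sqrt{Nn\log n})$.

Given $(u,y)$, the $d_e$ are independent. By Bayes' rule, they have means $\theta\nu_ey_e+O(\theta^2)$ and second moments $\nu_e+O(\theta)$. Hence

$$\log E\big[e^{\theta d_ey_{\sigma e}}\mid u,y\big]=\theta^2\nu_e\big(y_ey_{\sigma e}+\tfrac12\big)+O(\theta^3).$$

Define

$$Z_B=\frac1{n!}\sum_{\sigma:\ B(\sigma)=B}\exp\Big(\theta\sum_{e\not\subset B}d_e\,y_{\sigma e}\Big).$$

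The fraction of permutations fixing $B$ pointwise is at most $(e/n)^{|B|}$. By (B.5), uniformly in $B$,

$$\log E[Z_B\mid u,y]\le\tfrac12\theta^2(\nu_{[n]}-\nu_B)-|B|\log n+o_P(M).$$

By Markov's inequality and a union bound, $Z_B\le3^nE[Z_B\mid u,y]$ holds for all $B$ with probability tending to one.

Now group the permutations in (B.2) by $B(\sigma)$. Pairs inside $B(\sigma)$ are fixed, so (B.4) controls their contribution. Using also (B.3) and $\frac12\theta^2\nu_{[n]}=M(1-w)+o_P(M)$, we find

$$\begin{aligned}\log\big(2^NP_G(y)\big)&\le-M+2Mw+\max_B\Big[\theta^2\nu_B+\tfrac12\theta^2(\nu_{[n]}-\nu_B)-|B|\log n\Big]+o_P(M)\\&=Mw+J_n+o_P(M).\end{aligned}$$

Subtracting (B.1) gives $\iota\le J_n+o_P(M)$. $\square$
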